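\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm r}}
\newcommand{\Kc}{\mathsf{K}_{\mathrm c}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf q}}
\newcommand{\Rc}{\mathsf{R}^*_{\mathrm{cyc}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\begin{document}
\title{Decentralized Linearly Separable Computation With Different Demands: The Rate Region for Random Coefficients Under the Cyclic Assignment}
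\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized linearly separable computation, each of $\N$ workers computes $\M$ out of $\K$ messages and broadcasts a coded signal. Every worker must then recover linear combinations of all the messages from its own messages and the signals of any $\Nr$ workers. Chen, Cheng, Huang, and Wu found the optimal communication cost under the cyclic assignment when $\M$ is minimum and all workers want the same combinations. We remove both restrictions. As in their model, the assignment is cyclic, the coefficients are uniformly random, and the field size tends to infinity. For every $\M$, and with each worker requesting an arbitrary subset of the combinations, we show that the region of achievable rate vectors is given by the cut-set inequalities for runs of consecutive messages. Linear codes attain this region, and the converse holds for all codes. We obtain the tradeoff between computation and communication in closed form for rotation-symmetric requests. At the minimum computation cost, we also find the zero-error rate region for arbitrary fixed demands over any finite field.
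\end{abstract}

\section{Introduction}
Assigning each dataset to several workers protects a distributed computation against stragglers, and coding can turn the same redundancy into shorter transmissions. Gradient coding does this for a single sum \cite{GC,YeAbbe}. Linearly separable computation, introduced by Wan, Sun, Ji, and Caire \cite{Wan1}, asks for $\Kc$ random linear combinations of $\K$ messages, each computed from its own dataset.

Most work on this problem has one receiver, a master that holds no data and waits for $\Nr$ of the $\N$ workers. Under the cyclic assignment, the case of minimum computation cost was solved in \cite{Wan1}, and a converse for larger costs was given in \cite{Wan2}. Huang et al.\ \cite{Huang} proposed an interference alignment scheme whose cost is within a factor of $2$ of that converse. They proved its decodability in special cases, checked it numerically for $\K\le 60$, and conjectured it in general. More recent papers study heterogeneous assignments \cite{Zhang} and prescribed coefficients \cite{Mathew}, again with a master.

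Chen, Cheng, Huang, and Wu \cite{Chen} removed the master and required every worker to recover all $\Kc$ combinations. For the cyclic assignment with the minimum computation cost $\M=\frac{\K}{\N}(\N-\Nr+1)$ and $\Nr\ge2$, they showed that the optimal communication cost is
\begin{equation}\label{eq:old}
\Nr\min\{\Kc,\K/\N\}.
\end{equation}
They left two questions for future work: larger computation costs, and workers that want different combinations. A later journal paper \cite{ChenJ} continues their study, to our knowledge with a common demand. We could not consult its text, and we claim no priority for the special case of a common demand.

Different demands change the coding problem. A worker sends a single signal, which must serve receivers that lack different messages and want different functions of them. The problem also loses its symmetry, so one cannot assume that all workers send equally much. Different demands appear in multi-user linearly separable computing \cite{Khalesi}, where the users hold no messages, and in linear computation broadcast \cite{SunJafar,YaoJafar}, where one transmitter knows all messages. Cooperative data exchange \cite{CDE,Courtade,Unreliable} has distributed transmitters with side information, but its receivers want the messages themselves.

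This paper answers both questions of \cite{Chen} together, under the cyclic assignment. Our results are as follows.
\begin{itemize}
\item For random coefficients over a growing field, we determine the entire rate region, for every computation cost, every number of stragglers, and every choice of which worker requests which combination (Theorems \ref{thm:ach} and \ref{thm:opt}).
\item For the standard cyclic assignment and rotation-symmetric requests, such as a mixture of common and private combinations, this gives the optimal communication cost in closed form (Corollary \ref{cor:sym}). Formula \eqref{eq:old} is a special case.
\item For the standard cyclic assignment at the minimum computation cost, we also remove the randomness of the coefficients. We find the zero-error rate region for arbitrary demand matrices over any finite field (Theorem \ref{thm:fixed}). An example shows that, at the next computation cost, a fixed matrix can be more expensive than a random one.
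\end{itemize}

\emph{Notations:} For integers $x,y$, we write $[y:x]=\{y,\ldots,x\}$, $(y:x]=\{y+1,\ldots,x\}$, $[x]=[1:x]$, and $x^+=\max\{x,0\}$. The rows of a matrix $\mb F$ indexed by $\mc Q$ form $\mb F_{\mc Q}$, and keeping only the columns in $\mc I$ gives $\mb F_{\mc Q,\mc I}$. The restriction of $\mb w$ to $\mc I$ is $\mb w|_{\mc I}$. An \emph{arc} is a nonempty set of cyclically consecutive elements of $[\K]$.

\section{System Model and Problem Formulation}
We use the model of \cite{Chen} with individual requests. There are $\N$ workers on a noiseless broadcast link, of which $s:=\N-\Nr$ may straggle. The messages $W_1,\ldots,W_{\K}$ are independent and uniform on $\Fq^{1\times\Ls}$, and they form the rows of a matrix $\mb W$. The demand matrix $\mb F$ is uniform on $\Fq^{\Kc\times\K}$ and independent of $\mb W$.

Worker $n$ has a \emph{request set} $\mc Q_n\subseteq[\Kc]$ and wants $\mb F_{\mc Q_n}\mb W$. The request sets are fixed and known to everyone. They may overlap in any way, and $\Kc$ may exceed $\K$. The problem of \cite{Chen} has $\mc Q_n=[\Kc]$ for all $n$.

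\subsubsection{Data Assignment Phase}
Fix a \emph{computation cost} $1\le\M<\K$ and integer offsets $0\le a_1\le\cdots\le a_{\N}<\K$. Under the \emph{cyclic assignment}, worker $n$ computes, or \emph{holds}, the messages with indices in
\[
\mc Z_n=(a_n:b_n]\pmod{\K},\qquad b_n:=a_n+\M.
\]
The assignment is \emph{standard} if $\mu:=\K/\N$ is an integer, $a_n=(n-1)\mu$, and $\M=\mu(s+m)$ for some $m\in[\Nr-1]$. The messages then form $\N$ consecutive \emph{blocks} of size $\mu$, and worker $n$ holds blocks $n,\ldots,n+s+m-1$ modulo $\N$. Up to renumbering the messages, this is the assignment of \cite{Wan2,Huang}, and $m=1$ gives that of \cite{Chen}.

\subsubsection{Computing Phase}
Worker $n$ forms a signal $X_n\in\Fq^{\T_n}$, which may be any function of $\mb F$ and the messages it holds. Only the signals of a set $\mc A\subseteq[\N]$ of responding workers are delivered. This set is unknown during encoding. Throughout, $\mc A$ ranges over the sets of size $\Nr$.

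\subsubsection{Decoding Phase}
Each worker $n\in[\N]$ estimates $\mb F_{\mc Q_n}\mb W$ from $\mb F$, its own messages, and the signals $X_i$ with $i\in\mc A\setminus\{n\}$. Let $\varepsilon$ be the largest error probability over all $n$ and $\mc A$.

A rate vector $\mb r\in\mathbb R_{\ge0}^{\N}$ is \emph{achievable} if for each $\q$ there is a scheme, with some message length $\Ls$ and with $\T_n\le r_n\Ls$ for all $n$, such that $\varepsilon\to0$ as $\q\to\infty$. The \emph{rate region} $\mc R$ is the closure of the set of achievable vectors. The optimal communication cost is
\[
\Rc=\min_{\mb r\in\mc R}\ \max_{\mc A}\sum_{n\in\mc A}r_n,
\]
and is infinite if $\mc R$ is empty.

\emph{Benchmark Scheme:} Any scheme for a common demand can serve different demands by delivering all $\Kc$ combinations to every worker. Our benchmark is the best scheme of this kind.

\section{Main Results}
For $\mc I\subseteq[\K]$, define
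\[
\mc H(\mc I)=\{n:\mc Z_n\cap\mc I\ne\emptyset\},\qquad
\mc Q(\mc I)=\bigcup_{n\notin\mc H(\mc I)}\mc Q_n,\qquad
\kappa(\mc I)=|\mc Q(\mc I)|.
\]
Thus $\kappa(\mc I)$ counts the combinations requested by workers that hold no message of $\mc I$. The \emph{cut-set condition} is
\begin{equation}\label{eq:cut}
\min_{\mc A}\sum_{n\in\mc A\cap\mc H(\mc I)}r_n\ \ge\ \min\{|\mc I|,\kappa(\mc I)\}\qquad\text{for every arc }\mc I.
\end{equation}
Its left side is the sum of the $(|\mc H(\mc I)|-s)^+$ smallest rates in $\mc H(\mc I)$.

\begin{Theorem}[Achievability]\label{thm:ach}
Consider any cyclic assignment and any request sets, with $\mb F$ uniformly random. Suppose that $\mb r\ge\mb0$ satisfies \eqref{eq:cut} and that all $r_n\Ls$ are integers. Then there is a linear scheme with $\T_n=r_n\Ls$ and $\varepsilon\le C/\q$, where $C$ does not depend on $\q$.
\end{Theorem}
\begin{proof}
The proof is in Section \ref{sec:scheme} and Appendices \ref{app:count}--\ref{app:dec}. We choose alignment vectors, each supported on a short arc and annihilated by the demands of all workers that miss this arc. The workers send random linear forms that vanish on all these vectors. We then show that a receiver's only remaining uncertainty is spanned by the alignment vectors inside the arc it misses, and these do not affect its demand.
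\end{proof}

\begin{Remark}
Making all transmissions vanish on chosen null vectors of the demand is the alignment idea of \cite{Huang}. Sending random elements of each worker's admissible space is the method of \cite{Chen} and of cooperative data exchange. The new steps are Lemma \ref{lem:count}, which places the supports for unequal demands and rates, and Lemma \ref{lem:rank}, which proves general position for null vectors taken from different, overlapping submatrices of $\mb F$.
\end{Remark}

\begin{Theorem}[Optimality]\label{thm:opt}
For any cyclic assignment and any request sets, with $\mb F$ uniformly random and $\q\to\infty$,
\[
\mc R=\{\mb r\ge\mb0:\ \mb r\text{ satisfies \eqref{eq:cut}}\}.
\]
In particular, $\Rc$ is the value of a linear program.
\end{Theorem}
\begin{proof}
Condition \eqref{eq:cut} survives an increase of the rates, so its rational solutions are dense among all solutions. They are achievable by Theorem \ref{thm:ach}.

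The converse is the cut-set argument of \cite{Wan1,Wan2}, applied to several receivers at once. Fix $\mc I$ and $\mc A$, and reveal $\mb F$ and all messages outside $\mc I$. This determines the messages and signals of every worker outside $\mc H(\mc I)$. Given also the signals from $\mc A\cap\mc H(\mc I)$, we can run all their decoders and obtain $\mb F_{\mc Q(\mc I)}\mb W$ with error probability at most $\N\varepsilon$. By Fano's inequality,
\[
\sum_{n\in\mc A\cap\mc H(\mc I)}\T_n\ \ge\ \Ls\,\mathbb E\big[\operatorname{rank}\mb F_{\mc Q(\mc I),\mc I}\big]-\log_{\q}2-\N\varepsilon\Kc\Ls.
\]
The expected rank tends to $\min\{|\mc I|,\kappa(\mc I)\}$. Dividing by $\Ls$ and letting $\q\to\infty$ gives \eqref{eq:cut}.
\end{proof}

\begin{Corollary}\label{cor:sym}
In the setting of Theorem \ref{thm:opt}, let the assignment be standard and put $d=\Nr-m$. Suppose that, for each $j\in[d]$, any $j$ cyclically consecutive workers together request exactly $\kappa_j$ combinations. Then
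\begin{equation}\label{eq:sym}
\Rc=\Nr\max_{u\in[d]}\frac{\min\{\mu u,\ \kappa_{d-u+1}\}}{m+u-1}.
\end{equation}
If each worker wants $\K_0$ common and $\K_1$ private combinations, this applies with $\kappa_j=\K_0+j\K_1$.
\end{Corollary}
\begin{proof}
An arc that meets more than $d$ blocks meets every $\mc Z_n$ and imposes no constraint. An arc that meets exactly $u\le d$ blocks has $s+m+u-1$ holders, and the other $d-u+1$ workers are consecutive. The longest such arcs have $\mu u$ elements. Hence $\mc R$ is invariant under rotation of the workers. Since $\mc R$ and the cost are convex, averaging over rotations shows that equal rates $r_n=r$ are optimal. For these rates, \eqref{eq:cut} says that $(m+u-1)r\ge\min\{\mu u,\kappa_{d-u+1}\}$ for all $u\in[d]$.
\end{proof}

Taking $m=1$ and $\kappa_j=\Kc$ recovers \eqref{eq:old}. If instead $\K=\N$ and each worker wants one private combination, then
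\[
\Rc=\frac{\Nr\lceil d/2\rceil}{m+\lceil d/2\rceil-1},
\qquad\text{while the benchmark costs}\quad\frac{\Nr d}{m+d-1}.
\]
Table \ref{tab} compares the two. With only private requests and $1\le\K_1\le\mu/\N$, the costs are $\Nr d\K_1/m$ and $\Nr\N\K_1/m$. Their ratio $\N/d$ can be arbitrarily large.

\begin{table}[ht]
\centering
\caption{Costs for $\K=\N=12$, $\Nr=10$, and one private combination per worker}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$m$ & 1 & 2 & 4 & 6 & 8\\\hline
Benchmark & $10$ & $80/9$ & $20/3$ & $40/9$ & $20/9$\\
Optimal & $10$ & $8$ & $5$ & $20/7$ & $5/4$\\\hline
\end{tabular}
\end{table}

At the computation cost studied in \cite{Chen}, the coefficients need not be random.

\begin{Theorem}[Fixed demands]\label{thm:fixed}
Consider the standard assignment with $m=1$ over any finite field $\Fq$. Let worker $n$ want $\mb F^{(n)}\mb W$, where the $\mb F^{(n)}$ are arbitrary fixed matrices with $\K$ columns. For each block $k$, stack the matrices of the workers that do not hold it, keep the columns of block $k$, and let $\rho_k$ be the rank of the result. A zero-error scheme with $\T_n\le r_n\Ls$ exists for some $\Ls$ if and only if
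\[
r_n\ge\max\{\rho_k:\text{worker $n$ holds block $k$}\}\qquad\text{for all }n\in[\N].
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\begin{Remark}\label{rem:fixed}
For $m=2$, some assumption on $\mb F$ is needed in Theorem \ref{thm:ach}. Let $\K=\N=\Nr=6$ and $\M=2$, and let everyone want $W_1+W_3+W_5$ and $W_2+W_4+W_6$ with zero error. The columns in any arc $\mc I$ have rank $\min\{|\mc I|,2\}$, as they do for a typical random matrix, whose cost is $4$ by \eqref{eq:sym}.

Set $W_4=W_5=W_6=0$. By the decoder of worker $4$, the signals $X_6,X_1,X_2,X_3$ determine $W_2$ and $W_1+W_3$. Now $(X_6,X_1)$ depends only on $(W_1,W_2)$, and $(X_2,X_3)$ only on $(W_2,W_3)$. If $(w_1,w_2,w_3)$ and $(w_1',w_2,w_3')$ give the same signals, then so does $(w_1',w_2,w_3)$, which forces $w_1'=w_1$. The four signals therefore determine all three messages, and $r_6+r_1+r_2+r_3\ge3$. Adding the six rotations of this inequality gives a cost of at least $9/2$.
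\end{Remark}

\section{Achievable Distributed Computing Scheme}\label{sec:scheme}
We begin with a small instance.

\begin{Example}[$\K=\N=\Kc=6$, $\Nr=5$, $\M=3$, $\mc Q_n=\{n\}$]\leavevmode

\emph{Data Assignment Phase:} Worker $n$ holds messages $n,n+1,n+2$ and misses $\mc J_n=\{n+3,n+4,n+5\}$, modulo $6$.

\emph{Computing Phase:} Let $\Ls=3$. For each $n$, choose a random column vector $\mb h_n$ that is supported on $\mc J_n$ and orthogonal to row $n$ of $\mb F$. Choose a random $\mb v_n\in\Fq^{1\times3}$ and put $\mb w_n=\mb h_n\mb v_n\in\Fq^{6\times3}$. Only five of these six matrices involve the nine symbols held by a given worker. That worker therefore has at least four independent linear forms that vanish on every $\mb w_n$, and it sends two random ones.

\emph{Decoding Phase:} Worker $n$ hears at least four others, so it has at least eight equations in its nine unknown symbols. Lemma \ref{lem:dec} below, with $\alpha(c)=c$ and $\beta(c)=c-2$, shows that with high probability they determine $\mb W$ up to a multiple of $\mb w_n$. Row $n$ of $\mb F$ annihilates $\mb w_n$, so the requested combination is determined.

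\emph{Performance:} The cost is $10/3$, which is optimal by \eqref{eq:sym}. The benchmark costs $15/4$.
\end{Example}

We now describe the general scheme. Fix $\mb r$ and $\Ls$ as in Theorem \ref{thm:ach}, and put $\T_n=r_n\Ls$ and $\ell=\K-\M$. Constants in $O(1/\q)$ depend only on these fixed parameters.

\emph{Data Assignment Phase:} We unroll the cycle. For all $n\in\mathbb Z$, set $a_{n+\N}=a_n+\K$, $b_n=a_n+\M$, and $\T_{n+\N}=\T_n$. An interval of integers inherits $\mc H$, $\mc Q$, and $\kappa$ from its set of residues modulo $\K$.

Call $(y:x]$, where $y\le x$, \emph{saturated} if $x-y\le\kappa((y:x])$. Empty intervals are saturated. Since $\kappa$ cannot decrease when a set shrinks, subintervals of saturated intervals are saturated. A nonempty saturated interval is missed entirely by some worker, so its length is at most $\ell$.

For $i,j\in\mathbb Z$, let $G(i,j)$ be the sum of the $(j-i-1-s)^+$ smallest numbers among the $\T_n$ with $i<n<j$. If $i<j\le i+\N$, the workers strictly between $i$ and $j$ deliver at least $G(i,j)$ symbols, whichever $s$ workers straggle.

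\emph{Computing Phase:} The following lemma, proved in Appendix \ref{app:count}, specifies how many alignment vectors start and end at each message.

\begin{Lemma}\label{lem:count}
If \eqref{eq:cut} holds, there are functions $\alpha,\beta:\mathbb Z\to\mathbb Z$ and an integer $P\ge0$ such that
\begin{enumerate}
\item[(a)] $f(c+\K)=f(c)+P$ and $0\le f(c+1)-f(c)\le\Ls$, for $f\in\{\alpha,\beta\}$ and all $c$;
\item[(b)] $\beta(x)\le\alpha(y)$ whenever $(y:x]$ is saturated, and in particular $\beta\le\alpha$;
\item[(c)] $\beta(x)\ge\alpha(x-\ell)$ for all $x$;
\item[(d)] $\Ls(a_j-b_i)+\alpha(b_i)-\beta(a_j)\le G(i,j)$ for all $i,j$.
\end{enumerate}
\end{Lemma}

Fix any such $\alpha,\beta$. If $P=0$, then $\alpha=\beta$ is constant, we use no alignment vectors, and all ranges of indices $t$ below are empty. Otherwise, for $t\in\mathbb Z$ put
\[
\sigma_t=\min\{c:\alpha(c)\ge t\},\qquad
\tau_t=\min\{c:\beta(c)\ge t\},\qquad
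\mc I_t=[\sigma_t:\tau_t].
\]
By (b) and (c), $\sigma_t\le\tau_t\le\sigma_t+\ell$. By (a),
\begin{equation}\label{eq:shift}
\mc I_{t+P}=\mc I_t+\K,\qquad \sigma_{t+\Ls}>\sigma_t,\qquad\tau_{t+\Ls}>\tau_t.
\end{equation}
For $y<x$, the definitions give
\begin{equation}\label{eq:range}
\mc I_t\subseteq(y:x]\iff\alpha(y)<t\le\beta(x),\qquad
\mc I_t\cap(y:x]\ne\emptyset\iff\beta(y)<t\le\alpha(x).
\end{equation}
Since $\alpha(\sigma_t-1)<t\le\beta(\tau_t)$, property (b) shows that $\mc I_t$ is not saturated. Thus $\kappa(\mc I_t)\le|\mc I_t|-1$.

For each $t\in[P]$, append $|\mc I_t|-1-\kappa(\mc I_t)$ new uniformly random rows to $\mb F$, and call the resulting matrix $\bPhi$. Let $\mc S_t$ consist of $\mc Q(\mc I_t)$ and the rows appended for $t$. The matrix $\bPhi_{\mc S_t,\mc I_t}$ has one more column than rows, so its signed maximal minors form a null vector $\mb h_t$, indexed by $\mc I_t$. If $|\mc I_t|=1$, we take $\mb h_t=(1)$. Choose $\mb v_t\in\Fq^{1\times\Ls}$ uniformly and independently, and define the \emph{alignment vector} $\mb w_t:\mathbb Z\to\Fq^{1\times\Ls}$ by
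\[
\mb w_t(c)=\mb h_t(c)\mb v_t\quad(c\in\mc I_t),\qquad \mb w_t(c)=\mb0\quad(c\notin\mc I_t).
\]
Extend these definitions to all $t$ so that adding $P$ to $t$ shifts the positions by $\K$. Reading positions modulo $\K$ turns $\mb w_t$ into a matrix $\overline{\mb w}_t\in\Fq^{\K\times\Ls}$, and
\begin{equation}\label{eq:harmless}
\mb F_{\mc Q_n}\overline{\mb w}_t=\mb0\qquad\text{whenever }n\notin\mc H(\mc I_t).
\end{equation}

Let $\mc O=(y:x]$ have length between $1$ and $\M$. If $\mc I_t$ meets $\mc O$, then $y+1-\ell\le\sigma_t\le x$. Hence
\begin{equation}\label{eq:once}
|\sigma_t-\sigma_{t'}|\le\K-1\qquad\text{whenever $\mc I_t$ and $\mc I_{t'}$ both meet }\mc O.
\end{equation}
In particular, the indices $t$ for which $\mc I_t$ meets $\mc O$ are distinct modulo $P$. For these indices $\overline{\mb w}_t|_{\mc O}=\mb w_t|_{\mc O}$, and the matrices $\overline{\mb w}_t$ of all other classes modulo $P$ vanish on $\mc O$. The next lemma is proved in Appendix \ref{app:rank}.

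\begin{Lemma}\label{lem:rank}
With probability $1-O(1/\q)$, both of the following hold.
\begin{enumerate}
\item[(i)] For each $\mc O=(y:x]$ with $1\le|\mc O|\le\M$, the vectors $\mb w_t|_{\mc O}$ with $\beta(y)<t\le\alpha(x)$ have rank $\min\{\alpha(x)-\beta(y),\Ls|\mc O|\}$.
\item[(ii)] For each interval $\mc Y$ with $|\mc Y|\le\ell$, the vectors $\mb w_t$ with $\mc I_t\subseteq\mc Y$ are linearly independent.
\end{enumerate}
\end{Lemma}

Let $\mc U_n$ be the space of linear forms on $\Fq^{\K\times\Ls}$ that involve only the rows in $\mc Z_n$ and vanish on every $\overline{\mb w}_t$. Worker $n$ takes $\T_n$ independent uniform elements of $\mc U_n$ and sends their values at $\mb W$.

\emph{Decoding Phase:} Worker $n$ misses $\mc J_n=(b_n:a_{n+\N}]$. Let $\mc V\subseteq\Fq^{\K\times\Ls}$ be the space of matrices supported on these rows, and let
\[
\mc V_0=\operatorname{span}\{\overline{\mb w}_t:\mc I_t\subseteq\mc J_n\}.
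\]
Appendix \ref{app:dec} proves the following.

\begin{Lemma}\label{lem:dec}
Suppose that (i) and (ii) of Lemma \ref{lem:rank} hold. For each $n$ and $\mc A$, with probability $1-O(1/\q)$, the common kernel in $\mc V$ of the forms sent by the workers in $\mc A\setminus\{n\}$ is $\mc V_0$.
\end{Lemma}

Worker $n$ picks any matrix consistent with its own messages and the received signals. By Lemma \ref{lem:dec}, it differs from $\mb W$ by an element of $\mc V_0$. By \eqref{eq:harmless}, multiplying it by $\mb F_{\mc Q_n}$ gives the requested combinations.

\emph{Performance:} Worker $n$ sends $r_n\Ls$ symbols. By a union bound, with probability $1-O(1/\q)$ over $\mb F$ and the random choices, decoding succeeds for every $n$, $\mc A$, and $\mb W$. For each $\mb F$ that admits successful choices, fix one such set of choices. The encoders and decoders are then determined by $\mb F$, and $\varepsilon=O(1/\q)$. This proves Theorem \ref{thm:ach}.

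\section{Conclusion}
Under the cyclic assignment, with random coefficients over a growing field, the cut-set inequalities on arcs give the rate region of decentralized linearly separable computation for all computation costs and request sets. For the standard assignment at the minimum computation cost, we also found the zero-error region for all fixed demands. We have not optimized over non-cyclic assignments. Nor have we solved the problem for fixed demands at larger computation costs, where Remark \ref{rem:fixed} shows that further inequalities are needed.

\appendices

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
The lemma is a separation statement in the spirit of Frank's theorem \cite{Frank}. We give an explicit periodic solution, using standard properties of Monge arrays \cite{Monge} that we prove as needed.

Let $\nu_y$ be the largest $x$ such that $(y:x]$ is saturated. Then $y\le\nu_y\le y+\ell$ and $\nu_{y+\K}=\nu_y+\K$. Also, $\nu$ is nondecreasing, because subintervals of saturated intervals are saturated. For $y,x\in\mathbb Z$, define
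\begin{equation}\label{eq:Gamma}
\Gamma(y,x)=\min_{i,j\in\mathbb Z}\big\{\Ls\max(y,b_i)+G(i,j)-\Ls\min(a_j,x)\big\}.
\end{equation}
The expressions in braces are integers bounded below by $\Ls(y-x)$, so the minimum is attained. We have $\Gamma(y+\K,x+\K)=\Gamma(y,x)$, and
\[
\delta(y,x):=\Gamma(y+1,x)-\Gamma(y,x)\in[0:\Ls].
\]

\emph{Step 1: $\Gamma(y,\nu_y)\ge0$.} Fix $i,j$ and let $\mc I=(\max(y,b_i):\min(a_j,\nu_y)]$. If $\mc I$ is empty, the expression in \eqref{eq:Gamma} with $x=\nu_y$ is nonnegative. Otherwise it equals $G(i,j)-\Ls|\mc I|$, and $\mc I$ is saturated. Each worker in $\mc H(\mc I)$ has a representative $n\in\mathbb Z$ such that $(a_n:b_n]$ meets $\mc I$. Then $b_n>b_i$ and $a_n<a_j$, so $i<n<j$. The sum of all but the $s$ largest entries of a nonnegative list cannot decrease when entries are added. Thus $G(i,j)$ is at least $\Ls$ times the left side of \eqref{eq:cut}, and hence at least $\Ls|\mc I|$.

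\emph{Step 2: $\delta(y,x)$ is nonincreasing in $x$.} Call a function $\phi$ on $\mathbb Z^2$ \emph{Monge} if
\[
\phi(y,x)+\phi(y',x')\le\phi(y,x')+\phi(y',x)\qquad(y\le y',\ x\le x').
\]
If $f_1,f_2$ are nondecreasing, any convex function of $f_2(x)-f_1(y)$ is Monge. Sums of Monge functions are Monge, as are functions of one variable. So $\max(y,b_i)=y+(b_i-y)^+$ is Monge in $(y,i)$, and $-\min(a_j,x)=-a_j+(a_j-x)^+$ is Monge in $(j,x)$. For each integer $\theta\ge1$, choose $C_\theta$ so that $C_\theta(n)-C_\theta(n-1)$ is the indicator of $\T_n\ge\theta$. Then
\[
G(i,j)=\sum_{\theta\ge1}\big(C_\theta(j-1)-C_\theta(i)-s\big)^+,
\]
so $G$ is Monge too.

Now let $y\le y'$ and $x\le x'$. Take minimizers $(i,j)$ for $\Gamma(y,x')$ and $(i',j')$ for $\Gamma(y',x)$. Use $(\min(i,i'),\min(j,j'))$ as a candidate for $\Gamma(y,x)$, and $(\max(i,i'),\max(j,j'))$ for $\Gamma(y',x')$. For each of the three terms in \eqref{eq:Gamma}, its sum over the two expressions does not increase. Hence $\Gamma$ is Monge, and taking $y'=y+1$ proves the claim.

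\emph{Step 3: the construction.} Put $\alpha(0)=0$ and $\alpha(y+1)-\alpha(y)=\delta(y,\nu_y)$. These increments lie in $[0:\Ls]$ and have period $\K$, so $\alpha$ satisfies (a) with $P=\alpha(\K)$. By Step 2, $\delta(c,\nu_c)\le\delta(c,\nu_z)$ for $c\ge z$, and the reverse inequality holds for $c<z$. Summing between $y$ and $z$, in either order, and then using Step 1 gives
\begin{equation}\label{eq:pot}
\alpha(y)-\alpha(z)\le\Gamma(y,\nu_z)-\Gamma(z,\nu_z)\le\Gamma(y,\nu_z)\qquad\text{for all }y,z.
\end{equation}
Define
\[
\beta(x)=\min_{z\in\mathbb Z}\big\{\alpha(z)+\Ls(x-\nu_z)^+\big\}.
\]
Each term is an integer and is at least $\alpha(z)+\Ls(x-\ell-z)^+\ge\alpha(x-\ell)$. So the minimum is attained and (c) holds. Each term has increments in $[0:\Ls]$ as a function of $x$, and adding $\K$ to both $x$ and $z$ adds $P$. This gives (a) for $\beta$. If $(y:x]$ is saturated, then $x\le\nu_y$, and the choice $z=y$ gives (b). Finally, let $z$ attain $\beta(a_j)$. By \eqref{eq:pot} and \eqref{eq:Gamma},
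\begin{align*}
\alpha(b_i)-\beta(a_j)&\le\Gamma(b_i,\nu_z)-\Ls(a_j-\nu_z)^+\\
&\le\Ls b_i+G(i,j)-\Ls\min(a_j,\nu_z)-\Ls(a_j-\nu_z)^+
=G(i,j)-\Ls(a_j-b_i),
\end{align*}
which is (d).\hfill$\square$

\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}
The entries of the $\mb w_t$ are polynomials of bounded degree in the independent uniform entries of $\bPhi$ and $\mb v_1,\ldots,\mb v_P$. By periodicity, there are finitely many rank conditions. The Schwartz--Zippel lemma says that a nonzero polynomial of degree $D$ vanishes at a uniform point with probability at most $D/\q$. It therefore suffices to verify each condition separately, for one choice of the $\mb v_t$, with the entries of $\bPhi$ regarded as indeterminates.

We work over the field $\mathbb K$ of rational functions in these indeterminates over $\Fq$. Every square submatrix of $\bPhi$ is nonsingular over $\mathbb K$. Hence all entries of $\mb h_t$ on $\mc I_t$ are nonzero, and $\mb h_t$ spans the null space of $\bPhi_{\mc S_t,\mc I_t}$. We regard $\mb h_t$ as a column vector in $\mathbb K^{\K}$, by reading positions modulo $\K$ and filling in zeros.

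\begin{Lemma}\label{lem:scalar}
Let $\mc O$ be an interval with $1\le|\mc O|\le\M$. Let $\mc T$ be a set of at most $|\mc O|$ indices whose intervals $\mc I_t$ all meet $\mc O$, have distinct left ends, and have distinct right ends. Then the vectors $\mb h_t|_{\mc O}$, $t\in\mc T$, are linearly independent over $\mathbb K$.
\end{Lemma}
\begin{proof}
Suppose not, and replace $\mc T$ by a minimal dependent subset. Up to scaling, there is then exactly one relation
\begin{equation}\label{eq:rel}
\sum_{t\in\mc T}z_t\,\mb h_t|_{\mc O}=\mb0,
\end{equation}
and all its coefficients are nonzero.

\emph{Step 1: a vector orthogonal to all $\mb h_t$.} Let $\mc E=\mc O\cap\bigcup_{t\in\mc T}\mc I_t$. We claim that $|\mc E|\ge|\mc T|$. This is clear if $\mc E=\mc O$. Otherwise, take $c\in\mc O\setminus\mc E$. Each interval to the left of $c$ has its right end in $\mc E$, and each interval to the right of $c$ has its left end in $\mc E$. These $|\mc T|$ points are distinct, which proves the claim. The vectors $\mb h_t|_{\mc E}$ have rank $|\mc T|-1<|\mc E|$. So there is a nonzero row vector $\bxi\in\mathbb K^{1\times\K}$, supported on $\mc E$, with $\bxi\mb h_t=0$ for all $t\in\mc T$.

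The row space of $\bPhi_{\mc S_t,\mc I_t}$ consists of all vectors on $\mc I_t$ orthogonal to $\mb h_t$. Hence there is a row vector $\bla_t$, supported on $\mc S_t$, such that
\begin{equation}\label{eq:lambda}
\bxi|_{\mc I_t}=(\bla_t\bPhi)|_{\mc I_t}.
\end{equation}

\emph{Step 2: the vectors $\bla_t$ coincide.} Let $\partial$ be the formal derivative with respect to the entry of $\bPhi$ in row $j$ and column $c$. Differentiate $\bxi\mb h_t=0$, multiply by $z_t$, and sum over $t$. The terms containing $\partial\bxi$ cancel by \eqref{eq:rel}, since $\partial\bxi$ is supported on $\mc E$. Thus $\sum_tz_t\,\bxi\,\partial\mb h_t=0$. Also, $\partial\mb h_t$ is supported on $\mc I_t$, and $\bPhi_{\mc S_t}\mb h_t=\mb0$ identically. With \eqref{eq:lambda}, these facts give
\[
\bxi\,\partial\mb h_t=\bla_t\bPhi\,\partial\mb h_t=-\bla_t(\partial\bPhi)\mb h_t=-\bla_t(j)\,\mb h_t(c).
\]
Letting $c$ range over all columns, we obtain
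\begin{equation}\label{eq:global}
\sum_{t\in\mc T}z_t\bla_t(j)\,\mb h_t=\mb0\quad\text{in }\mathbb K^{\K},\qquad\text{for every row }j.
\end{equation}
Restrict this to $\mc O$. Since \eqref{eq:rel} is unique up to scaling and all $z_t\ne0$, the value $\bla_t(j)$ does not depend on $t$. So all $\bla_t$ equal one vector $\bla$. It is nonzero by \eqref{eq:lambda}, because $\bxi$ is nonzero on some $\mc I_t$.

\emph{Step 3: the contradiction.} Choosing $j$ with $\bla(j)\ne0$ in \eqref{eq:global} gives $\sum_tz_t\mb h_t=\mb0$ in $\mathbb K^{\K}$. Suppose that some residue modulo $\K$ lies in no $\mc I_t$ with $t\in\mc T$, and cut the cycle there. The left ends are distinct modulo $\K$ by \eqref{eq:once}. The first left end after the cut thus belongs to exactly one interval, and the sum is nonzero at that position. This is impossible.

So the intervals cover every residue, and \eqref{eq:lambda} gives $\bxi=\bla\bPhi$. Now $\bxi$ vanishes on at least $\K-\M=\ell$ columns, while $\bla$ has at most $|\mc S_t|\le\ell$ nonzero entries. Since all square submatrices of $\bPhi$ are nonsingular, $\bla=\mb0$. This contradicts Step 2.
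\end{proof}

We now prove (i). The indices $t\in(\beta(y):\alpha(x)]$ are distinct modulo $P$, so we may set $\mb v_t$ equal to the unit vector numbered $t$ modulo $\Ls$ for each of them. The matrix with rows $\mb w_t|_{\mc O}$ then splits into $\Ls$ diagonal blocks, one for each class modulo $\Ls$, each with $|\mc O|$ columns. By \eqref{eq:shift}, the intervals within a class have distinct left ends and distinct right ends. By Lemma \ref{lem:scalar}, a block with $k$ rows has rank $\min\{k,|\mc O|\}$. The class sizes differ by at most one, so either all are at most $|\mc O|$ or all are at least $|\mc O|$. Adding the ranks gives (i).

In (ii), the indices are again distinct modulo $P$, since $|\mc Y|<\K$. Make the same choice of $\mb v_t$. Within each class, the vectors have distinct first nonzero positions, so they are independent.\hfill$\square$

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
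We use the defect form of Rado's theorem \cite{Rado,Perfect}: for subspaces $\mc E_1,\ldots,\mc E_k$ of a finite-dimensional vector space, the largest rank obtainable by choosing one vector from each is
\[
\min_{\mc S\subseteq[k]}\Big\{\dim\sum_{j\in\mc S}\mc E_j+k-|\mc S|\Big\}.
\]

\begin{Lemma}\label{lem:rado}
Let $\mc V_0\subseteq\mc V$ be finite-dimensional spaces over $\Fq$. For each $i$ in a finite set $\mc C$, let $\mc U_i$ be a space of linear forms on $\mc V$ that vanish on $\mc V_0$. For $\mc B\subseteq\mc C$, let $\mc V_{\mc B}$ be the common kernel of the $\mc U_i$ with $i\in\mc B$. Suppose that
\begin{equation}\label{eq:rado}
\dim\mc V_{\mc B}-\dim\mc V_0\le\sum_{i\in\mc C\setminus\mc B}\T_i\qquad\text{for all }\mc B\subseteq\mc C.
\end{equation}
Draw $\T_i$ independent uniform forms from each $\mc U_i$. Their common kernel is $\mc V_0$ with probability at least $1-(\dim\mc V)/\q$.
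\end{Lemma}
\begin{proof}
List each $\mc U_i$ exactly $\T_i$ times. If a sublist uses the indices in $\mc B$, its term in Rado's formula is at least $\dim\mc V-\dim\mc V_{\mc B}+\sum_{i\in\mc C\setminus\mc B}\T_i$. By \eqref{eq:rado}, some choice of forms has rank $\dim\mc V-\dim\mc V_0$. Apply the Schwartz--Zippel lemma to a corresponding minor.
\end{proof}

We verify \eqref{eq:rado} for $\mc C=\mc A\setminus\{n\}$, with the forms restricted to $\mc V$. Fix $\mc B\subseteq\mc C$ and represent its members by $i_1,\ldots,i_p$, where
\[
n=i_0<i_1<\cdots<i_p<i_{p+1}=n+\N.
\]
Regard $\mb w\in\mc V$ as a function on $(a_n:b_{n+\N}]$ that vanishes outside $\mc J_n$. This agrees with reading positions modulo $\K$. Put
\[
\mc O_k=(a_{i_k}:b_{i_k}],\qquad \mc T_k=(\beta(a_{i_k}):\alpha(b_{i_k})].
\]
By \eqref{eq:range}, $\mc T_k$ indexes the intervals $\mc I_t$ that meet $\mc O_k$. By the definition of $\mc U_{i_k}$ and the observation after \eqref{eq:once}, $\mc U_{i_k}$ annihilates $\mb w$ exactly when there are coefficients $\mb c^k=(c^k_t)_{t\in\mc T_k}$ with
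\begin{equation}\label{eq:local}
\mb w|_{\mc O_k}=\sum_{t\in\mc T_k}c^k_t\,\mb w_t|_{\mc O_k}.
\end{equation}
Let $\mc X$ be the space of tuples $(\mb w,\mb c^0,\ldots,\mb c^{p+1})$ with $\mb w\in\mc V$, $\mb c^0=\mb0$, and $\mb c^{p+1}=\mb0$ that satisfy \eqref{eq:local} for all $k$. It projects onto $\mc V_{\mc B}$. We count the linear conditions on $\mc X$ needed to join the local expressions \eqref{eq:local} into one.

\emph{Step 1: two consecutive workers.} Fix $k\in[0:p]$, and write $i=i_k$, $j=i_{k+1}$, and $e=\alpha(b_i)-\beta(a_j)$. The set $\mc T_k\cap\mc T_{k+1}=(\beta(a_j):\alpha(b_i)]$ has $e^+$ elements.

Suppose first that $a_j<b_i$. On $\mc T_k\cap\mc T_{k+1}$, the differences $c^k_t-c^{k+1}_t$ form a linear relation among the restrictions of the $\mb w_t$ to the overlap $(a_j:b_i]$. By Lemma \ref{lem:rank}(i), the space of such relations has dimension $(e-\Ls(b_i-a_j))^+$. This is at most $G(i,j)$ by Lemma \ref{lem:count}(d). So at most $G(i,j)$ conditions make $\mb c^k$ and $\mb c^{k+1}$ agree on their common indices.

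Suppose next that $a_j\ge b_i$, and let $\mc Y=(b_i:a_j]\subseteq\mc J_n$ be the gap, which may be empty. First impose agreement on the common indices, using at most $e^+$ conditions. Write $c_t$ for the resulting coefficients on $\mc T_k\cup\mc T_{k+1}$. Then require that
\begin{equation}\label{eq:gap}
\mb w|_{\mc Y}-\sum_{t\in\mc T_k\cup\mc T_{k+1}}c_t\,\mb w_t|_{\mc Y}\ \in\ \operatorname{span}\{\mb w_t|_{\mc Y}:\mc I_t\subseteq\mc Y\}.
\end{equation}
By \eqref{eq:range} and Lemma \ref{lem:rank}(ii), this span has dimension $(-e)^+$. The total number of conditions is at most $e^++\Ls|\mc Y|-(-e)^+=\Ls(a_j-b_i)+e$. Again this is at most $G(i,j)$ by Lemma \ref{lem:count}(d).

\emph{Step 2: joining the expressions.} Impose these conditions for all $k$, and consider $t\in(\beta(a_n):\alpha(b_{n+\N})]$. Both endpoints of $\mc T_k$ are nondecreasing in $k$. So the values of $k$ with $t\in\mc T_k$ are consecutive, and they all give the same coefficient $c_t$. If there is no such $k$, then $\mc I_t$ lies in exactly one gap, and \eqref{eq:gap} supplies $c_t$.

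An interval $\mc I_t$ that meets the gap after $\mc O_k$ either lies inside it or has $t\in\mc T_k\cup\mc T_{k+1}$. Therefore \eqref{eq:local} and \eqref{eq:gap} give $\mb w=\sum_tc_t\mb w_t$ on all of $(a_n:b_{n+\N}]$. The coefficients on $\mc T_0\cup\mc T_{p+1}$ are zero. The other indices satisfy $\alpha(b_n)<t\le\beta(a_{n+\N})$, which means that $\mc I_t\subseteq\mc J_n$. Hence $\mb w\in\mc V_0$.

\emph{Step 3: counting.} We have found a subspace of $\mc X$, of codimension at most $\sum_kG(i_k,i_{k+1})$, that projects into $\mc V_0$. Thus
\[
\dim\mc V_{\mc B}-\dim\mc V_0\le\sum_{k=0}^pG(i_k,i_{k+1})\le\sum_{i\in\mc C\setminus\mc B}\T_i.
\]
The last inequality holds because at most $s$ of the workers strictly between $i_k$ and $i_{k+1}$ lie outside $\mc A$. Lemma \ref{lem:rado} completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
For the converse, suppose that worker $n$ holds block $k$. Let $\mc A$ consist of $n$ and the $\Nr-1$ workers that do not hold this block, and set all other blocks to zero. Then $X_n$ determines the demands of these $\Nr-1$ workers, which jointly take $\q^{\rho_k\Ls}$ values. Hence $\T_n\ge\rho_k\Ls$.

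For achievability, we may take $r_n$ equal to the stated maximum. Regard each message as one element of $\mathbb F_{\q^{\Ls}}$. Apply a basis of the row space defining $\rho_k$ to the messages of block $k$, and call the resulting $\rho_k$ symbols its \emph{summary}. A worker can compute its demand from its own messages and the summaries of the blocks it lacks. Let worker $n$ send $r_n$ random $\mathbb F_{\q^{\Ls}}$-linear combinations of the summary symbols it holds.

Fix a receiver $n$ and a set $\mc A$. We apply Lemma \ref{lem:rado} over $\mathbb F_{\q^{\Ls}}$ to the summaries that $n$ lacks, with $\mc V_0=\{\mb0\}$ and with $r_i$ in place of $\T_i$. For each $\mc B\subseteq\mc A\setminus\{n\}$, we need
\[
\sum_{k\text{ held by nobody in }\mc B\cup\{n\}}\rho_k\ \le\sum_{i\in\mc A\setminus(\mc B\cup\{n\})}r_i.
\]
List $\mc B\cup\{n\}$ from $n$ to $n+\N$ as in Appendix \ref{app:dec}, and let $i<j$ be consecutive entries. The blocks left uncovered between them are $i+s+h$, for $1\le h\le j-i-1-s$. The $h$-th responding worker after $i$ lies in $[i+h:i+h+s]$. It therefore precedes $j$ and holds block $i+s+h$, so its rate is at least $\rho_{i+s+h}$. Distinct uncovered blocks are matched to distinct workers in $\mc A\setminus(\mc B\cup\{n\})$, which proves the inequality.

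For large $\Ls$, a union bound over $n$ and $\mc A$ gives one choice of coefficients with which every worker always recovers all summaries. This scheme has zero error.\hfill$\square$

\end{document}
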